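# EXACT MINIMAX RATES AND EFFICIENT ESTIMATION FOR A DENSITY FUNCTIONAL WITH A ROUGH WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of $\theta=\int\phi(x)\psi(F(x))f^2(x)\,dx$ from a sample of size $n$ with distribution function $F$ and density $f$. The density is positive on an interval, and $f$ and $\phi f$ satisfy a Hölder condition of order $s\le1$ in a form that admits the usual tails. The known weight $\psi$ need only be square integrable on compact subsets of $(0,1)$. Near the endpoints it satisfies a weighted variation condition, which allows normal scores. Under a nondegeneracy condition on the model, we determine the minimax root mean squared error, up to constants, for each such nonzero weight. It is
$$n^{-1/2}+n^{-4s/(4s+1)}+\rho(n^{-1/2}),$$
where $\rho$ is a modulus of continuity of $\psi$ in the dual of the Hölder space. For $s<1$, the rate $n^{-1/2}$ is therefore attainable if and only if $s\ge1/4$ and $\psi$ belongs locally to the Besov space $B^{1-s}_{1,1}$. If $s>1/4$, then under this Besov condition, or without it when $s=1$, an estimate that does not use $s$ is asymptotically normal and efficient.

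*Key words and phrases:* Density functional; minimax rate; asymptotic normality; efficient estimation; Young integral; Chernoff–Savage statistic.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$. Given functions $\phi$ on the real line and $\psi$ on $(0,1)$, we wish to estimate
$$\theta=\int\phi(x)\,\psi(F(x))\,f^2(x)\,dx. \tag{1.1}$$
When $\psi$ is the derivative of a score function and $\phi(x)$ is $1$ or $x$, this quantity determines the efficacy of a rank test against location or scale alternatives.

Ahmad and Lin (1976) introduced a kernel estimate of $\theta$ and stated a central limit theorem for weights $\psi$ with a bounded derivative. The variance in their Theorem 3.1, $\operatorname{Var}\{\phi(X)\psi(F(X))f(X)\}$, needs correction: for $\phi=\psi=1$ it is a quarter of the information bound $4\operatorname{Var}f(X)$. Here we prove an efficient limit theorem under a smoothness condition on $\psi$ that is also necessary for the rate $n^{-1/2}$, and we find the optimal rate when that condition fails.

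Put $Q=F^{-1}$, $g=f\circ Q$ and $G=(\phi f)\circ Q$, so that $\theta=\int_0^1\psi G$. Write $m(u)=u(1-u)$ and $\tau(u)=\log\{u/(1-u)\}$. Fix $0<s\le1$, $b>-1/2$ and $L>0$. The model $\mathcal F=\mathcal F(s,b,L)$ consists of all $F$ with the following property.

**(F)** The density $f$ is positive and continuous on an open interval, possibly unbounded, and vanishes elsewhere. The function $H=G/m^b$ satisfies $|H|\le L$, and
$$|\log g(u)-\log g(v)|+|H(u)-H(v)|\le L|\tau(u)-\tau(v)|^s\quad\text{if }|\tau(u)-\tau(v)|\le1 .$$

On compact subsets of that interval, (F) is the ordinary Hölder condition on $f$ and $\phi f$. For $s=1$, the requirement on $g$ is the condition $\sup F(1-F)|f'|/f^2<\infty$ of Csörgő and Révész (1978). For $\phi(x)=1$ or $x$, the normal, logistic, Laplace and Cauchy laws satisfy (F) for every $s\le1$ and $b<1$, with a suitable $L$.

The weight is always assumed to satisfy the next condition.

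**(W)** $\psi=\psi_0+\psi_1$. Here $\psi_0\in L^2$ vanishes outside some $[\eta,1-\eta]$ with $\eta>0$, and $\psi_1$ is of locally bounded variation with $\int_0^1m^{b+\gamma}\,|d\psi_1|<\infty$ for some $\gamma<1/2$.

Thus no smoothness is required away from the endpoints. For lower bounds we also exclude degenerate problems.

**(N)** $\psi$ is not zero almost everywhere. For some $L'<L$, the class $\mathcal F(s,b,L')$ contains an $F_*$ whose functions $g_*$ and $G_*$ are positive and infinitely differentiable.

The second part of (N) holds whenever $L>1+|b|$ and either $\phi=1$, or $\phi(x)=x$ and $b\le1$. To see this, take $Q_*(u)$, respectively $\log Q_*(u)$, equal to $\int_{1/2}^um^{-b}$, so that $G_*=m^b$.

For $q$ on the real line, let $\|q\|_{C^s}=\sup|q|+\sup_{u\ne v}|q(u)-q(v)|/|u-v|^s$. Extend $\psi_0$ by zero, and define
$$\rho(\delta)=\sup\Big\{\Big|\int\psi_0(u)\{q(u+t)-q(u)\}\,du\Big|:\ |t|\le\delta,\ \|q\|_{C^s}\le1\Big\}, \tag{1.2}$$
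$$\omega(t)=\sup_{|h|\le t}\int|\psi_0(u+h)-\psi_0(u)|\,du .$$
Another choice of decomposition in (W) changes $\rho(\delta)$ by $O(\delta)$ and $\omega(t)$ by $O(t)$. The decisive smoothness condition is

**(Y)** $s=1$, or $\int_0^1\omega(t)\,t^{s-2}\,dt<\infty$.

For $s<1$ this says that $\psi_0\in B^{1-s}_{1,1}$.

The estimate is constructed as follows. For large $n$ put
$$\delta=n^{-1/2},\quad k=\lceil\log^2n\rceil,\quad M=\lfloor n/(2k)\rfloor,\quad N=Mk-1,\quad u_j=j/M .$$
Take two disjoint subsamples $X'_1,\dots,X'_N$ and $Y_1,\dots,Y_N$. The order statistics of the first define the blocks $B_j=(X'_{(jk)},X'_{((j+1)k)}]$, $1\le j\le M-2$. Divide each block into $r$ cells $I$ of equal length $|I|$, where
$$r=1\ \text{ if }s>1/4,\qquad r=\lceil n^{2/(4s+1)}/M\rceil\ \text{ if }s\le1/4 .$$
For a weight $\chi$, let $c_j=M\int_{u_j}^{u_{j+1}}\chi$ and
$$\tilde\theta(\chi)=\frac1{N(N-1)}\sum_{j=1}^{M-2}c_j\sum_{I\subset B_j}\frac1{|I|}\sum_{i\ne l}\phi(Y_i)\,1\{Y_i\in I,\ Y_l\in I\}. \tag{1.3}$$
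Let $\kappa$ be the uniform density on $[-\delta/2,\delta/2]$, and write $\bar\chi=\chi*\kappa*\kappa$. The estimate $\hat\theta$ is the average of $\tilde\theta(\bar\psi_0+\psi_1)$ and the same statistic with the subsamples interchanged, truncated to $[-n,n]$.

Estimates of (1.1) for rank procedures were studied by Sen (1966), Schweder (1975), and Koul, Sievers and McKean (1987). Van Es (1992) estimated related functionals from spacings. Grübel (1994) and Mason, Nadaraya and Sokhadze (2010) proved limit theorems for plug-in estimates of integral functionals with smooth integrands.

Sharp results are known when $F$ does not enter the integrand. For $\int f^2$, Bickel and Ritov (1988) found the threshold $s=1/4$ and the rate $n^{-4s/(4s+1)}$ below it. Birgé and Massart (1995) and Laurent (1996) treated smooth integral functionals of $f$, and Giné and Nickl (2008) gave a simple adaptive estimate of $\int f^2$. Berrett and Samworth (2023) obtained efficiency for a broad class of functionals without a lower bound on the density.

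For (1.1) there is a further obstruction, which to our knowledge has not been identified before. The value $F(x)$ is known only to within $n^{-1/2}$, and a shift of this size can move the oscillations of $\psi$ into or out of phase with those of $f$. The modulus (1.2) measures this effect exactly. Under (F), (W) and (N), the minimax risk
$$\mathcal R_n=\inf_T\sup_{F\in\mathcal F}\{E(T-\theta)^2\}^{1/2}$$
satisfies
$$\mathcal R_n\asymp\beta_n+\rho(n^{-1/2}),\qquad\text{where }\ \beta_n=n^{-1/2}+n^{-4s/(4s+1)}. \tag{1.4}$$
The implied constants may depend on $\phi,\psi,s,b,L$, but not on $n$.

Several of our tools are classical. These are the projection $U$-statistic (Laurent, 1996), interchanging two subsamples (Schick, 1986), the linearization of order statistics (Bahadur, 1966; Shorack, 1972), and the random-sign lower bound of Bickel and Ritov and of Birgé and Massart. Condition (Y) is a form of the condition of Young (1936) for the existence of $\int\psi\,dG$.

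Section 2 proves (1.4) and shows that the rate is $n^{-1/2}$ exactly when $s\ge1/4$ and (Y) holds. Section 3 proves asymptotic normality and efficiency under (Y) for $s>1/4$. Section 4 discusses rank tests and the limits of the results.

## 2. Rate of Convergence of the Estimate

Throughout, $n$ is large. Constants $C$ and $c$, and all terms $O(\cdot)$ and $o(\cdot)$, are uniform in $F\in\mathcal F$. By increasing $\gamma$ we may assume that $0<\gamma<1/2$ and $b+\gamma\ge0$. Write
$$\theta(\chi)=\int_0^1\chi G,\qquad D=rM,\qquad m_j=m(u_j).$$
For $1\le j\le M-1$ we have $m_j\ge1/(2M)$ and $Nm_j\ge k/4$.

Let $V_j=F(X'_{(jk)})$, with $V_0=0$ and $V_M=1$. These are uniform order statistics, so
$$EV_j=u_j,\qquad \operatorname{Cov}(V_j,V_l)=\frac{u_j\wedge u_l-u_ju_l}{N+2},\qquad E(V_j-u_j)^4\le C(m_j/N)^2. \tag{2.1}$$
Let $\mathcal E$ be the event that all differences $V_{j+1}-V_j$ lie in $[1/(2M),2/M]$. The binomial Chernoff bound gives $P(\mathcal E^c)\le2Me^{-ck}$, which is smaller than every power of $1/n$. For a random variable $Z$, put $\|Z\|_{\mathcal E}=(EZ^21_{\mathcal E})^{1/2}$.

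On $\mathcal N_j=\{u:|\tau(u)-\tau(u_j)|\le3\}$ we have $m\asymp m_j$. Since $d\tau=du/m$, condition (F) gives, for $u,v\in\mathcal N_j$,
$$\frac{|G(u)|}{m_j^b}+\frac{g(u)}{g(v)}\le C,\qquad \frac{|G(u)-G(v)|}{m_j^b}+\Big|\frac{g(u)}{g(v)}-1\Big|\le C\Big(\frac{|u-v|}{m_j}\Big)^s. \tag{2.2}$$
On $\mathcal E$ we have $|\tau(V_j)-\tau(u_j)|\le\log4$ for $1\le j\le M-1$. Hence, for $1\le j\le M-2$, the set $\mathcal N_j$ contains both $[u_j,u_{j+1}]$ and $[V_j,V_{j+1}]$.

Given a weight $\chi$, set $c_0=c_{M-1}=0$ and $\Delta_j=c_j-c_{j-1}$. Let $c(u)=c_j$ for $u\in(V_j,V_{j+1}]$. The two linear terms in the error of (1.3) are
$$\ell_1=\frac2N\sum_{i=1}^N\Big\{(cG)(F(Y_i))-\int_0^1cG\Big\},\qquad \ell_2=-\sum_{j=1}^{M-1}\Delta_jG(u_j)(V_j-u_j).$$

**LEMMA 2.1.** *Let $\chi$ be of locally bounded variation with $\int|\chi|m^b<\infty$, and put $\varepsilon_j=(Dm_j)^{-s}$. Then*
$$\|\tilde\theta(\chi)-\theta(\chi)-\ell_1-\ell_2\|_{\mathcal E}\le C(e_1+e_2+e_3+e_4),$$
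*where $C$ depends only on $s,b,L$, and*
$$e_1=\frac1M\sum_{j=1}^{M-2}|c_j|m_j^b\varepsilon_j^2,\qquad e_2^2=\frac1{NM}\sum_{j=1}^{M-2}c_j^2m_j^{2b}\Big(\varepsilon_j^2+\frac DN\Big),$$
$$e_3=\sum_{j=1}^{M-1}|\Delta_j|\,m_j^{b-s}(m_j/N)^{(1+s)/2},$$
$$e_4=\frac1M\sum_{j=1}^{M-2}m_j^b(Mm_j)^{-s}\int_{(u_j,u_{j+1})}|d\chi|+\int_{\{m\le1/M\}}|\chi|m^b .$$

**PROOF.** Condition on the first subsample and suppose that $\mathcal E$ occurs. Put $w=(cG)\circ F$, and let $\Pi$ denote Lebesgue averaging over cells. By (2.2), $f$ varies by a bounded factor on each block, so each cell has probability at most $C/D$. A second use of (2.2) gives, on $B_j$,
$$|f-\Pi f|\le C\varepsilon_jf,\qquad |w-\Pi w|\le C|c_j|m_j^b\varepsilon_j. \tag{2.3}$$
The conditional mean of $\tilde\theta(\chi)$ is
$$\int w\,\Pi f=\int wf-\int(w-\Pi w)(f-\Pi f),$$
and the last integral is $O(e_1)$ by (2.3).

The linear part of the Hoeffding decomposition of (1.3) is the centered sample mean of $w\,\Pi f/f+\Pi w$. On $B_j$ this function differs from $2w$ by at most $C|c_j|m_j^b\varepsilon_j$. The degenerate part has second moment at most
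$$\frac C{N^2}\sum_jc_j^2\sum_{I\subset B_j}\frac1{|I|^2}\int_I\!\int_I\phi^2(x)f(x)f(y)\,dx\,dy\le\frac{Cr}{N^2}\sum_jc_j^2m_j^{2b}.$$
Thus $\|\tilde\theta(\chi)-\int wf-\ell_1\|_{\mathcal E}\le C(e_1+e_2)$.

Next let $T_0=\sum_jc_j\int_{u_j}^{u_{j+1}}G$. Summation by parts gives
$$\int wf-T_0=-\sum_{j=1}^{M-1}\Delta_j\int_{u_j}^{V_j}G .$$
By (2.2), the right side differs from $\ell_2$ by at most $C\sum|\Delta_j|m_j^{b-s}|V_j-u_j|^{1+s}$. By (2.1), this has norm $O(e_3)$. Finally,
$$T_0-\theta(\chi)=\sum_{j=1}^{M-2}\int_{u_j}^{u_{j+1}}(c_j-\chi)\{G-G(u_j)\}-\int_{(0,u_1)\cup(u_{M-1},1)}\chi G=O(e_4).\qquad\square$$

**THEOREM 2.2.** *Under (W),*
$$\sup_{F\in\mathcal F}\{E(\hat\theta-\theta)^2\}^{1/2}\le C\{\beta_n+\rho(n^{-1/2})\}.$$

**PROOF.** Since (1.3) is linear in the weight, we treat the two parts of $\psi$ separately. The choice of $r$ ensures that
$$D^{-2s}+D^{1/2}/n\le C\beta_n,$$
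and the left side is $o(\delta)$ if $s>1/4$.

*The regular part.* Let $\chi$ be any weight with
$$v=v(\chi)=|\chi(1/2)|+\int m^{b+\gamma}|d\chi|<\infty .$$
Then $|\chi|\le Cvm^{-b-\gamma}$. For $2\le j\le M-2$, the difference $|\Delta_j|$ is at most the variation of $\chi$ on $(u_{j-1},u_{j+1})$. Also $\Delta_1=c_1$ and $\Delta_{M-1}=-c_{M-2}$. Therefore
$$|c_j|m_j^b\le Cvm_j^{-\gamma},\qquad \sum_j|\Delta_j|m_j^{b+\gamma}\le Cv. \tag{2.4}$$

We use two elementary facts: $M^{-1}\sum m_j^{-p}$ is bounded if $p<1$, and $\varepsilon_j\le C(Dm_j)^{-s'}$ if $0<s'\le s$. Choose $s'\le s$ with $\gamma+2s'<1$, taking $s'=s$ if $s\le1/4$ and $s'>1/4$ otherwise. Choose $0<s''\le s$ with $\gamma+s''<1/2$. Then (2.4) gives
$$e_1\le CvD^{-2s'},\quad e_2\le Cv(\delta D^{-s''}+D^{1/2}/n),\quad e_3\le Cv\delta k^{-s/2},\quad e_4\le CvM^{\gamma-1}.$$
By (2.4) and (2.1), the norms of $\ell_1$ and $\ell_2$ are at most $Cv\delta$. Hence
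$$\|\tilde\theta(\chi)-\theta(\chi)\|_{\mathcal E}\le C\beta_nv(\chi), \tag{2.5}$$
and, if $s>1/4$,
$$\|\tilde\theta(\chi)-\theta(\chi)-\ell_1-\ell_2\|_{\mathcal E}=o(\delta). \tag{2.6}$$

*The rough part.* Now take $\chi=\bar\psi_0$. The function $q*\kappa*\kappa$ is an average of translates of $q$ by at most $\delta$. So (1.2) gives
$$\Big|\int(\bar\psi_0-\psi_0)q\Big|\le\rho(\delta)\|q\|_{C^s}. \tag{2.7}$$
Moreover,
$$\delta\int\bar\psi_0'\,q=\int\psi_0(u)\{(q*\kappa)(u-\delta/2)-(q*\kappa)(u+\delta/2)\}\,du,$$
and $\|q*\kappa\|_{C^s}\le\min(\|q\|_{C^s},3\delta^{-s}\sup|q|)$. Taking $q=\operatorname{sign}\bar\psi_0'$ for the second inequality below, we obtain
$$\delta\Big|\int\bar\psi_0'\,q\Big|\le\rho(\delta)\|q\|_{C^s},\qquad \delta^{1+s}\int|\bar\psi_0'|\le3\rho(\delta). \tag{2.8}$$

Let $\tilde G$ equal $G$ on $[\eta/2,1-\eta/2]$ and be continued as a constant on each side. Then $\|\tilde G\|_{C^s}\le C$. By (2.7), $|\theta(\bar\psi_0)-\theta(\psi_0)|\le C\rho(\delta)$.

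Only indices with $u_j\in[\eta/2,1-\eta/2]$ contribute to the sums in Lemma 2.1. We have $M^{-1}\sum c_j^2\le\|\psi_0\|_2^2$, $\sum|\Delta_j|\le\int|\bar\psi_0'|$ and $1/M\le\delta$. Consequently
$$e_1+e_2+\|\ell_1\|_{\mathcal E}\le C\beta_n\|\psi_0\|_2,\qquad e_3+e_4\le C\delta^{1+s}\int|\bar\psi_0'|\le C\rho(\delta).$$

It remains to bound $\ell_2$, and here cancellation among the $\Delta_j$ is essential. By (2.1),
$$E\ell_2^2\le\frac1N\int_0^1A^2,\qquad A(u)=\sum_{j:\,u_j\ge u}\Delta_j\tilde G(u_j).$$
Let $\Lambda_j(u)=(1-M|u-u_j|)_+$, so that $\Delta_j=\int\Lambda_j\bar\psi_0'$. For $u\in(u_{l-1},u_l]$,
$$A(u)=-c_{l-1}\tilde G(u_l)+\int q_l\,\bar\psi_0',$$
where $q_l$ is the piecewise linear interpolant, at the nodes $u_j$, of $\{\tilde G-\tilde G(u_l)\}1_{[u_l,\infty)}$. Linear interpolation increases a Hölder norm by at most a factor $3$, so $\|q_l\|_{C^s}\le C$. By (2.8), $\|A\|_2\le C\{\|\psi_0\|_2+\rho(\delta)/\delta\}$. Altogether,
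$$\|\tilde\theta(\bar\psi_0)-\theta(\psi_0)\|_{\mathcal E}\le C\{\beta_n\|\psi_0\|_2+\rho(\delta)\}, \tag{2.9}$$
where $C$ depends only on $s,b,L,\eta$.

Apply (2.5) to $\psi_1$, add (2.9), and average over the two orders of the subsamples. Since $\theta$ is bounded on $\mathcal F$, truncation does not increase the error. The event that $\mathcal E$ fails for either subsample contributes $O(nP(\mathcal E^c)^{1/2})=o(\delta)$. $\square$

**THEOREM 2.3.** *Under (W) and (N), $\mathcal R_n\ge c\{\beta_n+\rho(n^{-1/2})\}$ for some $c>0$ and all large $n$.*

**PROOF.** We first record a standard testing bound. Let $P_0$ be the law of the sample under some $F_0\in\mathcal F$, with functional $\theta_0$. Let $\bar P$ be a mixture of such laws with $\int(d\bar P/dP_0)^2dP_0\le C_0$. Suppose that $|\theta-\theta_0|\ge d$ with mixing probability at least $3/4$. Then
$$\mathcal R_n\ge c(C_0)\,d. \tag{2.10}$$
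Indeed, let $T$ have maximal root mean squared error $R$. The Chebyshev and Cauchy–Schwarz inequalities give
$$3/4-4R^2/d^2\le\bar P(|T-\theta_0|>d/2)\le2C_0^{1/2}R/d .$$

Our alternatives have the following form. Let $S$ be a $C^1$ bijection of $[0,1]$ with $S'>0$, equal to the identity outside a fixed compact interval $K\subset(0,1)$. Let $F_S$ have quantile function $Q_*\circ S$. Then
$$g_S=\frac{g_*\circ S}{S'},\qquad G_S=\frac{G_*\circ S}{S'},\qquad \frac{dF_S}{dF_*}=(S^{-1})'\circ F_* .$$
The functions $\log g_S-\log g_*$ and $(G_S-G_*)/m^b$ vanish outside $K$, and have $C^s$ norm $O(\|S'-1\|_{C^s})$ when the latter norm is small. Since $L'<L$, there is an $\epsilon_0>0$, depending on $K$, such that
$$\|S'-1\|_{C^s}\le\epsilon_0\quad\text{implies}\quad F_S\in\mathcal F. \tag{2.11}$$
Write $\theta[S]=\int\psi G_S$.

*Step 1: the term $n^{-1/2}$.* For $Z\in C_c^\infty(0,1)$,
$$\frac d{dt}\theta[\mathrm{id}+tZ]\Big|_{t=0}=-\int\psi G_*^2\,(Z/G_*)'.$$
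This is nonzero for some $Z$ unless $\psi G_*^2$ is almost everywhere constant. In that case the constant is nonzero, and we replace $F_*$ by $F_S$ for a smooth $S\ne\mathrm{id}$ close to the identity. The function $G_S$ agrees with $G_*$ near the endpoints but not everywhere, so $\psi G_S^2$ is not constant, and (N) still holds.

The likelihood ratio of one observation under $\mathrm{id}+tZ$ is $1+O(t)$. Taking $t=\delta$ in (2.10) gives $\mathcal R_n\ge c\delta$.

*Step 2: the term $\rho(\delta)$.* Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\eta/2,1-\eta/2]$. Fix $Z\in C_c^\infty(0,1)$ equal to $1$ on a neighborhood of the support of $\zeta$, and a compact interval $K\subset(0,1)$ containing the support of $Z$. Let $\|q\|_{C^s}\le1$ and $|t|\le\delta$. For a small fixed $\epsilon>0$, put
$$G_0=G_*+\epsilon\tilde q,\qquad \tilde q=\zeta\,(q-\lambda).$$
We choose $\lambda\in[-1,1]$ so that $\int(1/G_0-1/G_*)=0$. This is possible by the intermediate value theorem, because $G_0\ge G_*$ at $\lambda=-1$ and $G_0\le G_*$ at $\lambda=1$.

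With $a=\min K$, define $S_0$ by
$$\int_a^{S_0(u)}\frac{dv}{G_*(v)}=\int_a^u\frac{dv}{G_0(v)}.$$
Then $S_0$ is the identity outside $K$, and $S_0'=(G_*\circ S_0)/G_0$, so $G_{S_0}=G_0$. These identities give in turn $\sup|S_0-\mathrm{id}|\le C\epsilon$, $\sup|S_0'-1|\le C\epsilon$ and $\|S_0'-1\|_{C^s}\le C\epsilon$.

Put $S_1=S_0\circ(\mathrm{id}+tZ)$. If $\epsilon$ is small and $n$ is large, then $S_0$ and $S_1$ satisfy (2.11), uniformly in $q$ and $t$. The likelihood ratio $dF_{S_1}/dF_{S_0}$ equals $\{(\mathrm{id}+tZ)^{-1}\}'\circ F_{S_0}=1+O(\delta)$. Hence the sample likelihood ratio has a bounded second moment.

Since $Z=1$ near the support of $\tilde q$,
$$G_{S_1}(u)=\frac{G_*(u+tZ(u))}{1+tZ'(u)}+\epsilon\tilde q(u+t).$$
The first term differs from $G_*$ by $O(\delta)$, and only on $K$. Local bounded variation of $\psi_1$ gives $\int\psi_1\{\tilde q(\cdot+t)-\tilde q\}=O(\delta)$. Therefore
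$$\theta[S_1]-\theta[S_0]=\epsilon\int\psi_0(u)\{q(u+t)-q(u)\}\,du+O(\delta).$$
Take the supremum over $q$ and $t$ in (2.10). This yields $\mathcal R_n\ge c\rho(\delta)-C\delta$, and by Step 1, $\mathcal R_n\ge c'\rho(\delta)$.

*Step 3: the term $n^{-4s/(4s+1)}$.* We may assume $s<1/4$. Choose $K=[a,a']\subset(0,1)$ with $\int_K\psi G_*\ne0$. Divide it into $p=\lceil n^{2/(4s+1)}\rceil$ intervals $K_i$ of length $h$. Let $z\in C_c^\infty(0,1)$ be nonzero, and extend it with period one. Put $y(u)=(u-a)/h$ and $\epsilon=\epsilon_1h^s$.

For independent uniform signs $\sigma_i$, define $S_\sigma$ by
$$S_\sigma^{-1}(u)=u+\epsilon h\sigma_iz(y(u)),\qquad u\in K_i .$$
For a small fixed $\epsilon_1$, (2.11) holds for all $\sigma$. Each $K_i$ is mapped onto itself, and there $y(S_\sigma u)=y(u)-\epsilon\sigma_iz(y(u))+O(\epsilon^2)$. It follows that
$$1/S_\sigma'=1+\epsilon\sigma_iz'(y)-\epsilon^2(zz'')(y)+O(\epsilon^3),$$
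and hence
$$\theta[S_\sigma]-\theta[\mathrm{id}]=\epsilon\sum_i\sigma_i\int_{K_i}\psi G_*z'(y)-\epsilon^2\int_K\psi G_*(zz'')(y)+O(\epsilon^3+\epsilon h).$$
The random sum has variance at most $C\epsilon^2h\int_K\psi^2=o(\epsilon^4)$. By the Riemann–Lebesgue lemma for periodic functions,
$$-\int_K\psi G_*(zz'')(y)\longrightarrow\int_0^1z'^2\int_K\psi G_*\ne0 .$$
Thus $|\theta[S_\sigma]-\theta[\mathrm{id}]|\ge c\epsilon^2$ with probability tending to one.

With $\sigma'$ an independent copy of $\sigma$, the mixture likelihood ratio has second moment
$$E\Big(1+\epsilon^2h\int_0^1z'^2\sum_i\sigma_i\sigma_i'\Big)^n\le\exp(Cn^2\epsilon^4h^2p)\le C .$$
Now (2.10) gives $\mathcal R_n\ge c\epsilon^2\asymp n^{-4s/(4s+1)}$. $\square$

Theorems 2.2 and 2.3 prove (1.4). The next lemma relates $\rho$ to the more familiar modulus $\omega$. Its test functions come from the Schauder expansion of Hölder functions (Ciesielski, 1960).

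**LEMMA 2.4.** *If $s=1$, then $\rho(\delta)\le\delta\|\psi_0\|_1$. If $s<1$, then for $0<\delta\le1$,*
$$\rho(\delta)\le C_s\Big\{\delta\|\psi_0\|_1+\int_0^1\omega(t)\min(\delta,t)\,t^{s-2}\,dt\Big\}. \tag{2.12}$$
*If (Y) fails, then $\rho(\delta)/\delta\to\infty$ as $\delta\to0$.*

**PROOF.** The first statement is immediate, so let $s<1$. For a dyadic interval $I\subset[0,1]$, let $h_I$ be $1$ on its left half and $-1$ on its right half. Expand $\psi_0=\int\psi_0+\sum_Id_Ih_I$ on $[0,1]$, and put $a_j=\sum_{|I|=2^{-j}}|d_I||I|$. Then $a_j\le\omega(2^{-j-1})$.

If $\|q\|_{C^s}\le1$, then
$$\Big|\int h_I\{q(\cdot+t)-q\}\Big|\le2|I|^s\min(|t|,|I|).$$
The bound with $|I|$ holds because $\int h_I=0$. The bound with $|t|$ holds because the expression is the integral, over an interval of length $|t|$, of a second difference of $q$ with step $|I|/2$. Summing,
$$\rho(\delta)\le2\delta\|\psi_0\|_1+2\sum_ja_j2^{j(1-s)}\min(\delta,2^{-j}),$$
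which gives (2.12).

For the last statement, take
$$q(u)=\sum_{|I|\ge2^{-l}}\operatorname{sign}(d_I)\,|I|^{s-1}\int_0^uh_I .$$
The terms of level $j$ form a function bounded by $2^{-js}$, with Lipschitz constant at most $2^{j(1-s)}$. Hence $\|q\|_{C^s}\le C_s$ for every $l$. Since $q$ is Lipschitz, we may differentiate with respect to the shift in (1.2), and obtain
$$\sum_{j\le l}a_j2^{j(1-s)}=\int\psi_0q'\le C_s\liminf_{\delta\to0}\rho(\delta)/\delta .$$
On the other hand, the Haar expansion gives $\omega(t)\le2t\|\psi_0\|_1+4\sum_ja_j\min(1,2^jt)$. Also $\int_0^1\min(1,2^jt)t^{s-2}dt\le C_s2^{j(1-s)}$. A finite lower limit therefore implies (Y). $\square$

**COROLLARY 2.5.** *Assume (W) and (N).*

*(i) The sequence $n^{1/2}\mathcal R_n$ is bounded if and only if $s\ge1/4$ and (Y) holds. Otherwise it tends to infinity.*

*(ii) Let $s<1$, $0<\alpha<1$ and $\omega(t)=O(t^\alpha)$. Then $\mathcal R_n=O(r_n)$, where*
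$$r_n=\begin{cases}n^{-\min\{1/2,\ 4s/(4s+1),\ (\alpha+s)/2\}},&\alpha+s\ne1,\\[2pt] n^{-4s/(4s+1)}+n^{-1/2}\log n,&\alpha+s=1.\end{cases}$$
*Moreover $\mathcal R_n\asymp r_n$ for the $\alpha$-Hölder weight $\psi(u)=\zeta(u)\sum_{l\ge0}2^{-l\alpha}\cos(2^lu)$, where $\zeta\in C_c^\infty(0,1)$ is nonnegative and nonzero.*

**PROOF.** Part (i) and the upper bound in (ii) follow from (1.4) and Lemma 2.4. For the stated weight, take $\psi_0=\psi$. In (1.2) use $t=\delta$ and
$$q(u)=\sum_{1\le2^j\le1/\delta}2^{-js}\sin(2^ju),$$
whose $C^s$ norm is bounded in $\delta$. Integration by parts gives
$$\int\zeta(u)\cos(2^lu)\,e^{i2^ju}\,du=\tfrac12\,1\{j=l\}\int\zeta+O(4^{-\max(j,l)}).$$
Therefore
$$\int\psi\{q(\cdot+\delta)-q\}=\tfrac12\int\zeta\ \sum_{1\le2^j\le1/\delta}2^{-j(\alpha+s)}\sin(2^j\delta)+O(\delta).$$
The sum has order $\delta^{\alpha+s}$, $\delta\log(1/\delta)$ or $\delta$, according as $\alpha+s$ is less than, equal to or greater than $1$. Now apply (1.4). $\square$

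For example, $\alpha=s=1/3$ gives the minimax rate $n^{-1/3}$. At the same smoothness, every weight of bounded variation allows the rate $n^{-1/2}$.

## 3. Asymptotic Normality and Efficiency of the Estimate

We first identify the influence function. For a weight with $v(\chi)<\infty$, let
$$\xi_\chi(u)=2\chi(u)G(u)-2\theta(\chi)+\int_0^1(1\{u\le t\}-t)\,G(t)\,d\chi(t). \tag{3.1}$$
The integral converges in $L^2(0,1)$, since its integrand has norm at most $Cm(t)^{b+1/2}$. Thus $\xi_\chi\in L^2$ and $\int\xi_\chi=0$.

To extend (3.1) to rough weights, consider functions $\chi$ supported in $[\eta/2,1-\eta/2]$, and let $\omega_\chi$ and $\rho_\chi$ be their moduli. Put
$$\|\chi\|_*=\|\chi\|_2+\int_0^1\omega_\chi(t)\,t^{s-2}\,dt\quad(s<1),\qquad \|\chi\|_*=\|\chi\|_2\quad(s=1).$$
Lemma 2.4 gives $\rho_\chi(\delta)\le C\delta\|\chi\|_*$. For smooth $\chi$ we may let $\delta\to0$, and obtain
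$$\Big|\int q\chi'\Big|\le C\|\chi\|_*\|q\|_{C^s}. \tag{3.2}$$
Since
$$\int_u^1G\chi'=-G(u)\chi(u)+\int_u^1\{G-G(u)\}\chi',$$
it follows from (3.2) that
$$\|\xi_\chi\|_2\le C\|\chi\|_*. \tag{3.3}$$

Under (Y), smooth mollifications $\chi$ of $\psi_0$ converge to $\psi_0$ in $\|\cdot\|_*$. This follows by dominated convergence from the bound $\omega_{\psi_0-\chi}\le2\min(\omega,\|\psi_0-\chi\|_1)$. We define $\xi_{\psi_0}$ as the $L^2$ limit of $\xi_\chi$, and set
$$\xi=\xi_{\psi_0}+\xi_{\psi_1}.$$
Up to an additive constant, $\xi(u)=\psi(u)G(u)+\int_{1/2}^u\psi\,dG$, with the Young-type integral defined by this limit.

**THEOREM 3.1.** *Assume $s>1/4$, (W) and (Y). Then*
$$\sup_{F\in\mathcal F}\ nE\Big\{\hat\theta-\theta-\frac1n\sum_{i=1}^n\xi(F(X_i))\Big\}^2\longrightarrow0. \tag{3.4}$$
*In particular, for every $F\in\mathcal F$,*
$$n^{1/2}(\hat\theta-\theta)\xrightarrow{\ d\ }N(0,\sigma^2),\qquad \sigma^2=\int_0^1\xi^2 .$$
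*The estimate is regular and efficient in the model $\bigcup_L\mathcal F(s,b,L)$. Its construction does not use $s$, $b$ or $L$.*

**PROOF.** *Step 1: regular weights.* Let $v(\chi)<\infty$. In view of (2.6), we replace $\ell_1$ and $\ell_2$ by averages of fixed functions.

Replacing $c$ by $\chi$ in $\ell_1$ causes an error whose squared norm is at most
$$\frac CN\,E\Big\{1_{\mathcal E}\int_0^1(c-\chi)^2m^{2b}\Big\}.$$
The expectation does not depend on $F$. On $\mathcal E$, the integrand is at most $Cm^{-2\gamma}$ by (2.4). Since $\max_j|V_j-u_j|\to0$ in probability, $c(u)\to\chi(u)$ in probability at each continuity point of $\chi$. By dominated convergence, the error has norm $o(\delta)$.

Let $\Gamma$ be the empirical distribution function of the $F(X_i')$. We claim that
$$E\{V_j-u_j+\Gamma(u_j)-u_j\}^2\le C(m_j/N)\,k^{-1/2}. \tag{3.5}$$
Drop the subscripts and condition on $V$. If $V<u$, then $N\{\Gamma(u)-\Gamma(V)\}$ is binomial with parameters $N-jk$ and $(u-V)/(1-V)$. If $V>u$, then $N\{\Gamma(V)-\Gamma(u)\}-1$ is binomial with parameters $jk-1$ and $(V-u)/V$. Also $\Gamma(V)=u+O(1/N)$.

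In both cases, the expression in braces in (3.5) has conditional mean $O((V-u)^2/m_j+1/N)$ and conditional variance $O(|V-u|/N)$. By (2.1), its second moment is at most $C(m_j/N)(Nm_j)^{-1/2}$. This proves (3.5).

By (3.5) and (2.4), $\ell_2$ differs by $o(\delta)$ in norm from
$$\frac1N\sum_{i=1}^N\sum_j\Delta_j\,W_{u_j}(F(X_i')),\qquad W_t(u)=(1\{u\le t\}-t)\,G(t).$$
We next show that $\sum_j\Delta_jW_{u_j}$ approaches $\int W_t\,d\chi(t)$ in $L^2(0,1)$. By (2.4), the terms $j=1$ and $j=M-1$ have norm $O(M^{\gamma-1/2})$. For the other terms, $\Delta_j=\int\Lambda_j\,d\chi$. By (2.2), for $2\le j\le M-2$ and $|t-u_j|\le1/M$,
$$\|W_t-W_{u_j}\|_2\le Cm_j^{b+1/2}(Mm_j)^{-s/2}.$$
These $\Lambda_j$ sum to one on $[u_2,u_{M-2}]$, and outside that interval $Mm\le2$. Hence
$$\Big\|\sum_j\Delta_jW_{u_j}-\int W_t\,d\chi(t)\Big\|_2\le CM^{\gamma-1/2}+C\int m^{b+1/2}\min\{1,(Mm)^{-s/2}\}\,|d\chi|\longrightarrow0 .$$

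Thus the second subsample supplies the first two terms of (3.1), and the first subsample supplies the third. Averaging over the two orders gives the mean of $\xi_\chi\circ F$ over the $2N$ observations used. The remainder is $o(\delta)$ in $L^2$ on the event that $\mathcal E$ holds for both subsamples. Since $n-2N=O(k)$, this mean may be replaced by the mean over all $n$ observations.

*Step 2: general weights.* Given $\epsilon>0$, choose a smooth mollification $\chi$ with $\|\psi_0-\chi\|_*\le\epsilon$. Write
$$\bar\psi_0+\psi_1=(\chi+\psi_1)+(\bar\chi-\chi)+\overline{(\psi_0-\chi)} .$$
Step 1 applies to $\chi+\psi_1$.

For the second term, $v(\bar\chi-\chi)\to0$. Also $\theta(\bar\chi-\chi)=O(\delta^2)$, because $\kappa$ is symmetric. So (2.5) gives $\|\tilde\theta(\bar\chi-\chi)\|_{\mathcal E}=o(\delta)$.

For the third term, (2.9) and Lemma 2.4 give
$$\big\|\tilde\theta\big(\overline{\psi_0-\chi}\big)-\theta(\psi_0-\chi)\big\|_{\mathcal E}\le C\epsilon\delta .$$
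Finally, $\|\xi-\xi_{\chi+\psi_1}\|_2\le C\epsilon$ by (3.3). The truncation and the exceptional event are handled as in Theorem 2.2. The upper limit in (3.4) is therefore at most $C\epsilon^2$, and $\epsilon$ is arbitrary.

*Step 3: efficiency.* For $Z\in C_c^\infty(0,1)$ and small $t$, let $R_t=\mathrm{id}+tZ$ and $F_t=R_t\circ F$. This path stays in $\bigcup_L\mathcal F(s,b,L)$ and has score $Z'\circ F$. Such scores are dense among the centered functions in $L^2(F)$. The functional with weight $\chi$ takes the value
$$\theta_t(\chi)=\int_0^1\chi(R_t(u))\,R_t'(u)^2\,G(u)\,du .$$
If $v(\chi)<\infty$, Fubini's theorem shows that its derivative at $t=0$ is
$$\int ZG\,d\chi+2\int\chi GZ'=\int\xi_\chi Z'.$$
If $\chi$ is smooth and supported in $[\eta/2,1-\eta/2]$, its derivative at any small $t$ is
$$\int\chi'\cdot\{(ZR_t'G)\circ R_t^{-1}\}+2\int(\chi\circ R_t)\,R_t'Z'G,$$
which is $O(\|\chi\|_*)$ by (3.2). Hence $|\theta_t(\chi)-\theta_0(\chi)|\le C|t|\,\|\chi\|_*$, and this bound passes to limits in $\|\cdot\|_*$.

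Approximating $\psi_0$ as in Step 2, we conclude that $\theta_t(\psi)$ has derivative $\int\xi Z'$ at zero. So $\xi\circ F$ is the efficient influence function. An estimate that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). $\square$

By Corollary 2.5, condition (Y) cannot be weakened. Under (W) and (N), if (Y) fails, no estimate even has maximal risk $O(n^{-1/2})$.

**COROLLARY 3.2.** *Let $n'=\lfloor n^{1/2}\rfloor$. Compute the estimate on $n'$ disjoint groups of $n'$ observations, and let $\hat\sigma^2$ be $n'$ times the sample variance of the results. Under the conditions of Theorem 3.1, $\hat\sigma^2\to\sigma^2$ in probability for every $F\in\mathcal F$. If $\sigma>0$, then $n^{1/2}(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal.*

**PROOF.** By (3.4), the error in each group, multiplied by $(n')^{1/2}$, is a normalized sum of independent copies of $\xi(F(X))$ plus a term tending to zero in $L^2$. These normalized sums have mean zero, variance $\sigma^2$ and uniformly integrable squares. The groups are independent, so the weak law of large numbers applies. $\square$

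## 4. Some Remarks

Consider a two-sample Chernoff–Savage statistic with absolutely continuous score function $J$. Under the usual conditions, its efficacy for location is proportional to $\theta^2/\{\int J^2-(\int J)^2\}$, with $\phi=1$ and $\psi=J'$. For scale one takes $\phi(x)=x$. The expansion (3.4) holds jointly for finitely many weights that satisfy its conditions. The delta method then gives an efficient estimate of the asymptotic relative efficiency of two such tests, provided the denominator efficacy is nonzero.

For the Wilcoxon test, $\psi=1$ and (3.1) gives $\sigma^2=4\operatorname{Var}f(X)$, in agreement with Bickel and Ritov (1988). For the Winsorized Wilcoxon and Ansari–Bradley tests, $\psi$ is a step function. For normal scores, $\psi$ is unbounded and $|\psi'|\le Cm^{-2}$, so (W) holds when $b>1/2$. In all these cases one may take $\psi_0=0$, and Theorem 3.1 applies for every $s>1/4$. Step weights and normal scores both fall outside the bounded-derivative assumption of Ahmad and Lin.

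The results have the following limits. Condition (F) is not implied by the assumptions of Ahmad and Lin on $f$. It excludes zeros inside the support, and it imposes a modulus of continuity, which Theorem 2.3 shows is needed for uniform $n^{-1/2}$ rates. Condition (W) excludes weights whose roughness extends to the endpoints. It also excludes score functions with jumps, such as that of the median test. For $s\le1/4$ the estimate uses the value of $s$. At $s=1/4$ we prove the rate, but make no claim of efficiency.
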